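# Limits on the Use of MDL for High-Dimensional Problems: Identifiability, Minimal Code Lengths, and Design-Dependent Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Wong and Lee showed that a minimum description length (MDL) criterion prefers the true regression model $S_0$ to all models of size at most $k|S_0|$, provided $S_0$ is identifiable among them. This paper asks how long a code must be when larger models also compete. The setting has $p=n^{\gamma+o(1)}$ deterministic predictors, a true model of bounded size, a correctly specified Gaussian or Laplace likelihood, and a penalty that does not depend on the response. Consistency is required for all designs.

For linear regression, the minimal penalty is determined to first order at every model size $s$, among penalties computed from the selected columns. For $k>1$ and large $s$ it is about $\{1+1/(k-1)\}s\log p$. Penalties that inspect the entire design still need, asymptotically, at least half of the excess over $s\log p$. Hence a code no longer than the original requires $k\ge2\gamma+1$ in the first class and $k\ge\gamma+1$ in the second. The original criterion attains $2\gamma+1$. For its additive versions, with a fixed number $d$ of basis functions, the sharp value is $1+2\gamma/d$.

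**Index Terms:** asymptotic identifiability, extended BIC, lower bounds, minimal penalties, variable selection

## 1. Introduction

The MDL principle [2] ranks models by how briefly they describe the data. Wei, Wong and Lee [1] applied it to the linear model $y=X\beta+\varepsilon$ with $n$ observations and $p\gg n$ predictors. For a set $S$ of predictors they obtained
$$
\mathrm{MDL}(S)=\frac n2\log\frac{\mathrm{RSS}_S}{n}+\frac{|S|}{2}\log n+|S|\log p, \tag{1}
$$
together with variants for Laplace errors and additive models. They proved that (1) is consistent among models of size at most $k|S_0|$, assuming identifiability over the same range. They also suggested that newer codes, such as normalized maximum likelihood (NML), might do better.

Their algorithm scores models with up to $n-1$ predictors, and a user does not know $k|S_0|$. This paper therefore asks whether the restriction on the competitors can be removed, either for (1) or for another code. The table gives the answers for linear regression with bounded $|S_0|$, $k>1$, $\log p/\log n\to\gamma$, and penalties that do not depend on $y$.

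| Penalty may depend on | Least penalty divided by $s\log p$, for large size $s$ | Least $k$ for a code no longer than (1) |
|---|---|---|
| the selected columns | $1+\frac1{k-1}$ | $2\gamma+1$ |
| the entire design | between $1+\frac1{2(k-1)}$ and $1+\frac1{k-1}$ | between $\gamma+1$ and $2\gamma+1$ |

The identifiability condition comes from work on the extended BIC [3, 4]. In [4] the search is also confined to the range where identifiability is assumed. Shen et al. [5] obtained consistency of penalized subset selection under a stronger separation condition than they needed for size-constrained selection. Zhang and Zhang [6] bounded the size of the selected model by a multiple of the true size. More recently, Zhang, Liu and Yang [7] proved consistency under separation up to a multiple of the true size, using a sufficiently large multiple of a code length as the penalty. The upper bounds below refine the familiar union-bound approach to such results.

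The main contribution is the lower bounds. In the units of (1), the minimal-penalty theory of [8, 9] gives the level $s\log p$, which is forced by a zero mean and an orthogonal design. This paper shows that this level is insufficient for every finite $k$, however the penalty is adapted to the design.

Section 2 sets up the problem and Section 3 explains the obstruction. Section 4 states the bounds for general codes, and Section 5 treats the four criteria of [1]. All proofs are in the appendix.

## 2. A Brief Description of Code Lengths and Identifiability

Let $y=\mu+\varepsilon$, where the errors are i.i.d. with density proportional to $\exp(-|x/\sigma|^\nu/\nu)$. Here $\nu=2$ gives Gaussian errors and $\nu=1$ gives Laplace errors. The scale $\sigma$ is fixed and unknown, and without loss of generality it equals one.

For $S\subset\{1,\dots,p\}$, let $V_S$ be the span of the columns of $X_S$, and put
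$$
R_S=\min_{v\in V_S}\sum_{i=1}^n|y_i-v_i|^\nu .
$$
We consider criteria of the form
$$
\mathrm{CL}(S)=\frac n\nu\log\frac{R_S}{n}+\pi(S). \tag{2}
$$
The *penalty* $\pi(S)$ may depend on $n$, $X$ and $S$, but not on $y$. We normalize it by $\pi(\emptyset)=0$, which can only shorten a nonnegative code length.

A penalty is *local* if it depends only on $n$, $p$ and the submatrix $X_S$. Examples are the penalties of (1) and the extended BIC, and penalties involving $\det(X_S^TX_S)$. Another is the NML complexity [10] over a prespecified range, added to an index code that depends on $|S|$.

The true model $S_0$ satisfies $\mu\in V_{S_0}$ and has bounded size, possibly zero. The design, $S_0$ and $\mu$ are deterministic and may vary with $n$. Define
$$
\delta(S)=\min_{v\in V_S}\sum_{i=1}^n\rho(\mu_i-v_i).
$$
For Gaussian errors $\rho(x)=x^2$, as in [1]. For Laplace errors $\rho$ is Huber's function, equal to $x^2$ for $|x|\le1$ and to $2|x|-1$ otherwise. In both cases $\rho(x)$ has the order of the Kullback–Leibler divergence caused by a shift of size $x$.

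**Condition 1** (Identifiability of order $k\ge1$).
$$
\lim_{n\to\infty}\min\left\{\frac{\delta(S)}{\log n}:\ S\not\supseteq S_0,\ |S|\le k|S_0|\right\}=\infty .
$$

This is the condition of [1], with supersets of $S_0$ excluded as in [4], since they have $\delta(S)=0$. It is vacuous when $S_0=\emptyset$.

Call a penalty *$k$-consistent* if, for every sequence of designs and true models satisfying Condition 1 and every fixed $K$,
$$
P\Big(\min_{S\ne S_0,\ |S|\le K}\mathrm{CL}(S)>\mathrm{CL}(S_0)\Big)\to1 . \tag{3}
$$
Since $K$ is fixed, none of the lower bounds relies on nearly saturated models.

## 3. High-Dimensional Linear Regression

This section motivates the results informally. Define the *gain* of a model by
$$
g(S)=\frac n\nu\log\frac{R_{S_0}}{R_S}.
$$
A model beats $S_0$ when its gain exceeds $\pi(S)-\pi(S_0)$.

A predictor chosen from $p$ candidates can gain about $\log p$ by fitting noise. A superset of $S_0$ of size $s$ makes $s-|S_0|$ such choices, and the last term of (1) pays for them.

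Now let $s>k|S_0|$. Split $\mu$ into $s$ pieces, and put in the design about $p/s$ perturbed copies of each piece. Fewer than $s$ copies cannot reproduce $\mu$, so Condition 1 can hold. One copy of each piece nearly reproduces $\mu$, and all $s$ choices are available for fitting noise. The penalty at size $s$ must therefore exceed that of $S_0$ by the full amount $s\log p$.

The larger model could itself be true, so these requirements accumulate. Let $s^-=\lceil s/k\rceil-1$, the largest integer $t$ with $kt<s$, and define
$$
\Lambda_k(0)=0,\qquad \Lambda_k(s)=s+\Lambda_k(s^-). \tag{4}
$$
Then $\Lambda_1(s)=s(s+1)/2$. For $k>1$, the $j$th iterate of $s\mapsto s^-$ lies between $sk^{-j}-k/(k-1)$ and $sk^{-j}$. Hence
$$
\Lambda_k(s)=\Big(1+\frac1{k-1}\Big)s-O(\log s). \tag{5}
$$

## 4. Theoretical Properties

In this section the model is linear, $\nu\in\{1,2\}$, and $\log p/\log n\to\gamma\in(0,\infty)$. The first theorem shows that (4) gives the minimal local penalty.

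**Theorem 1.** *Fix $k\ge1$.*

*(a) For every $\zeta>0$, the penalty $\{\Lambda_k(|S|)+\zeta|S|\}\log p$ is $k$-consistent. Moreover, (3) holds for it with any $K=K_n=o(n)$.*

*(b) Every $k$-consistent local penalty satisfies, for each $s\ge1$,*
$$
\liminf_{n\to\infty}\ \sup_{X_S:\ X_S^TX_S=nI_s}\frac{\pi(S)}{\log p}\ \ge\ \Lambda_k(s).
$$

The supremum runs over orthogonal submatrices only, so charging extra for ill-conditioned models does not help. When identifiability is assumed only up to the true size, that is, when $k=1$, the minimal local penalty is quadratic in $s$.

A penalty that sees all of $X$ could recognize the perturbed copies and charge them more. The next theorem limits what this can save.

**Theorem 2.** *Fix $k>1$. There is a constant $C_k$ with the following property. For each $s\ge2$ there is a single sequence of designs on which every $k$-consistent penalty, local or not, satisfies*
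$$
\liminf_{n\to\infty}\ \max_{|S|=s}\frac{\pi(S)}{\log p}\ \ge\ \Big(1+\frac1{2(k-1)}\Big)s-C_k\log s .
$$
*This remains true if consistency is required only when $\delta(S)\ge n$ for all the models in Condition 1.*

In these designs each intermediate model has two roles. The sum of its columns competes with a smaller true model, while an alternating sum gives an identifiable mean of its own. The penalty must be large because of the first role, and the second role passes this cost to the next model size. The means used may be very large, which Condition 1 permits.

**Corollary 1.** *Suppose that a $k$-consistent penalty satisfies*
$$
\pi(S)\le(1+o(1))\,|S|\big(\log p+\tfrac12\log n\big)
$$
*at each fixed size, uniformly over designs and models. Then $k\ge\gamma+1$. If the penalty is local, then $k\ge2\gamma+1$.*

Indeed, the hypothesis bounds $\pi(S)/(|S|\log p)$ asymptotically by $1+1/(2\gamma)$. Let $s\to\infty$ in Theorems 1 and 2, using (5). The case $k=1$ is excluded because $1$-consistency implies $k$-consistency for all $k>1$.

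## 5. Robust Fitting and Nonparametric Additive Models

For additive models, let $V_S$ consist of the vectors with entries $c+\sum_{j\in S}f_j(x_{ij})$. Each $f_j$ ranges over a spline space of fixed dimension $d$ that contains the linear functions. As in [1], the spline representation of the true mean is assumed exact. For linear regression set $d=1$.

The four criteria of [1] are then (2), with $\nu=1$ or $2$ and
$$
\pi(S)=|S|\Big(\log p+\frac d2\log n\Big). \tag{6}
$$
The error law is still assumed to match $\nu$.

**Theorem 3.** *Consider any of these four criteria. Fix $\gamma>0$, put $k^*=1+2\gamma/d$, and let $K_n=o(n)$.*

*(a) If $\limsup\log p/\log n\le\gamma$ and Condition 1 holds with $k=k^*$, then (3) holds with $K=K_n$.*

*(b) Fix integers $s_0\ge1$ and $s$ with $s_0<s\le k^*s_0$, and suppose $K_n\ge s$. There are designs with $p=n^{\gamma+o(1)}$, true models of size $s_0$, and means $\mu\in\{0,1\}^n$ such that, for some $c>0$,*
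$$
\delta(S)\ge cn\quad\text{whenever } S\not\supseteq S_0 \text{ and } |S|<s .
$$
*Yet with probability tending to one, every minimizer of the criterion over $|S|\le K_n$ has exactly $s$ predictors, none of which belongs to $S_0$.*

Thus identifiability up to size $\lfloor k^*s_0\rfloor$ suffices. Whenever this size exceeds $s_0$, it cannot be reduced even by one. Together with Corollary 1, part (a) shows that (1) needs the smallest order of identifiability among all local penalties that are no longer than its own.

For bounded $K_n$, the extended BIC with parameter one differs from twice (1) by $O(1)$, and the proof of part (b) applies to it unchanged.

As an illustration, the simulation setting $(n,p)=(100,1000)$ of [1] corresponds to $k^*=4$. The additive setting $(n,p,d)=(400,1000,9)$ corresponds to $k^*\approx1.26$. These values come from worst-case asymptotics and do not describe the particular designs simulated there.

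## 6. Concluding Remarks

Paying $\log p$ to name each predictor protects the true model against its supersets. Under identifiability of finite order, protection against other larger models has an additional cost. In (1) this cost is met by the term $\frac12|S|\log n$, and equating $1/(k-1)$ with $1/(2\gamma)$ gives the threshold $2\gamma+1$.

For penalties that use the entire design, the excess over $s\log p$ has been determined only within a factor of two, and closing this gap remains open. The theorems also do not cover growing true models or penalties that depend on the response, such as NML with a data-dependent range.

## A. Technical Details

Write $\Phi(z)=\sum_i|z_i|^\nu/\nu$ and $\rho(w)=\sum_i\rho(w_i)$. The density of $\varepsilon$ is proportional to $e^{-\Phi}$, and
$$
\Phi(\varepsilon)=\frac n\nu\{1+O_p(n^{-1/2})\}.
$$
By passing to subsequences, we may take $s_0=|S_0|$ constant.

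### A.1. Lemmas

The first lemma uses a standard dilation argument for log-concave densities; compare [11].

**Lemma 1.** *Let $V$ be a subspace of dimension at most $D<n/\nu$. Put $U=\min_{v\in V}\Phi(\varepsilon-v)$ and $W=\Phi(\varepsilon)-U$. Then $Ee^{W/2}\le2^D$, and for $0<\eta<1$ and $z>0$,*
$$
P\Big(\frac n\nu\log\frac{\Phi(\varepsilon)}U\ge z\Big)\le\eta^{-D}\exp\{-(1-\eta)(1-\nu D/n)z\}.
$$

*Proof.* On each coset of $V$, the function $U$ is constant, while $W$ is convex and vanishes at some point $x_0$. Let $\lambda\ge0$ and $\theta=\eta/(1+\lambda)$. Convexity gives $W(x_0+\theta v)\le\theta W(x_0+v)$. After a change of variables, the integrals over the coset satisfy
$$
\int e^{-\eta W}\le\theta^{-D}\int e^{-(1+\lambda)W}.
$$
Multiply by $e^{-(1+\lambda)U}$, integrate over the cosets, and use the homogeneity of $\Phi$. This gives
$$
Ee^{(1-\eta)W-\lambda U}\le\eta^{-D}(1+\lambda)^{D-n/\nu}.
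$$
Taking $\lambda=0$ and $\eta=1/2$ proves the first claim.

The event in the second claim is $\{W\ge xU\}$, where $x=e^{\nu z/n}-1$. Apply Markov's inequality with $\lambda=(1-\eta)x$, and use $1+\lambda\ge(1+x)^{1-\eta}$. ∎

**Lemma 2.** *Let $V$ have dimension at most $D$, and put $f(w)=\Phi(\varepsilon-w)-\Phi(\varepsilon)$. There are an absolute constant $c>0$ and a constant $C_D$ such that, for all $M>0$,*
$$
P\big(f(w)\le cM\text{ for some }w\in V\text{ with }\rho(w)\ge M\big)\le C_De^{-cM}.
$$

*Proof.* For Gaussian errors, $Ee^{-f(w)/2}=e^{-\|w\|^2/8}$ and $Ee^{f(w)}=e^{\|w\|^2}$. For Laplace errors these expectations are, respectively,
$$
\prod_i\big(1+\tfrac12|w_i|\big)e^{-|w_i|/2}
\quad\text{and}\quad
\prod_i\big(\tfrac23e^{|w_i|}+\tfrac13e^{-2|w_i|}\big).
$$
Hence in both cases, for an absolute $c_1\in(0,1)$,
$$
Ee^{-f(w)/2}\le e^{-c_1\rho(w)},\qquad Ee^{f(w)}\le e^{2\rho(w)}. \tag{7}
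$$

The set $\mathcal B=\{w\in V:\rho(w)\le M\}$ is the unit ball of a norm on $V$. By Auerbach's lemma, $V$ has a basis of unit vectors $e_j$ whose coordinate functionals have norm one. Thus $\mathcal B\subset D\,\mathrm{conv}\{\pm e_j\}$.

Put $\theta=c_1/16$. Take a $(\theta/D)$-net $\mathcal N\subset\partial\mathcal B$ of $\partial\mathcal B$ in this norm, with at most $(3D/\theta)^D$ points. For $w'\in\mathcal N$ we have $\rho(w'/2)\ge M/4$, and also $\rho(\pm\theta e_j)\le\theta M$. By (7) and Markov's inequality, outside an event of probability $C_De^{-c_1M/8}$,
$$
\min_{w'\in\mathcal N}f(w'/2)>c_1M/4,\qquad \max_{j,\pm} f(\pm\theta e_j)<c_1M/4 .
$$
For $w\in\partial\mathcal B$, choose $w'\in\mathcal N$ with $w'-w\in\mathrm{conv}\{\pm\theta e_j\}$. Convexity gives
$$
f(w)\ge2f(w'/2)-f(w'-w)>c_1M/4.
$$
Since $f$ is convex and $f(0)=0$, the same bound holds on $V\setminus\mathcal B$. Take $c=c_1/8$. ∎

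**Lemma 3.** *Let $\log p=O(\log n)$ and $K_n=o(n)$. Let $\mathcal A$ be a family of models of bounded size with $\min_{S\in\mathcal A}\delta(S)/\log n\to\infty$. For any fixed $\zeta,B>0$, the following hold simultaneously with probability tending to one:*

*(i) $g(S)\le|S|(\log p+\zeta\log n)$ whenever $1\le|S|\le K_n$;*

*(ii) $g(S)\le(|S|-s_0)(\log p+\zeta\log n)$ whenever $S\supsetneq S_0$ and $|S|\le K_n$;*

*(iii) $g(S)\le-B\log n$ for all $S\in\mathcal A$.*

*Proof.* Take $V=V_S+\mathbb R\mu$, which has dimension at most $D=d|S|+2$. Since $R_{S_0}\le\nu\Phi(\varepsilon)$ and $R_S\ge\nu U$, the tail bound of Lemma 1 applies to $g(S)$.

Put $j=|S|$ for (i), and $j=|S|-s_0$ for (ii). There are at most $p^j$ models for each $j\ge1$. Also $D\le Cj$, and $D=o(n)$ uniformly. For small fixed $\eta$ and large $n$, the probability of a failure at a given $j$ is at most
$$
p^j\eta^{-Cj}\exp\{-(1-2\eta)j(\log p+\zeta\log n)\}\le n^{-\zeta j/2}.
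$$
Summing over $j$ proves (i) and (ii).

For (iii), each $v\in V_S$ gives $y-v=\varepsilon-w$, where $w=v-\mu\in V$ and $\rho(w)\ge\delta(S)$. Apply Lemma 2 with $M=B'\log n$. The family $\mathcal A$ has polynomially many members. So for large $B'$, with probability tending to one, $R_S/\nu\ge\Phi(\varepsilon)+cM$ throughout $\mathcal A$. Then $g(S)\le-cM\{1+o_p(1)\}$ uniformly, and it suffices to take $cB'>B$. ∎

The lower bounds use a dictionary with one active entry in each block, an idea familiar from sparse regression codes [12]. Assume $\log p/\log n\to\gamma>0$. Fix $s$ and an integer $H>\max(s,\gamma)$, and define $m$ and $a>0$ by
$$
m=\big\lfloor\{p/(2s^2)\}^{1/H}\big\rfloor,\qquad a^\nu/\nu=\log m-\log\log m .
$$
Note that $m=o(n)$. A *spike family* uses $H$ disjoint blocks of $m$ rows. It consists of the $m^H$ vectors that equal $a$ in one row of each block and vanish elsewhere.

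**Lemma 4.** *Take $q\le s$ spike families on disjoint rows, and a collection $\mathcal F$ of models. Suppose that for every choice $\xi_1,\dots,\xi_q$ of one vector from each family, some $S\in\mathcal F$ satisfies*
$$
\mu+\xi_1+\dots+\xi_q+e\in V_S\quad\text{for some $e$ with }\|e\|_1\le n^{-1/2}.
$$
*Then there is a constant $C$ such that, with probability tending to one,*
$$
\max_{S\in\mathcal F}g(S)\ge q\log p-C\log\log n .
$$

*Proof.* For either error law, $mP(\varepsilon_1\ge a)\ge c\sqrt{\log m}\to\infty$. So with probability tending to one, each of the $qH$ blocks contains a row with $\varepsilon_i\ge a$. Place the spikes in these rows.

Subtracting one such spike reduces $\Phi$ by at least $a^\nu/\nu$. The vector $e$ changes $\Phi$ by $o_p(1)$, because $a+\max_i|\varepsilon_i|=O_p(\log n)$. Hence some $S\in\mathcal F$ has
$$
R_S/\nu\le\Phi(\varepsilon)-qHa^\nu/\nu+o_p(1).
$$
Lemma 1 gives $R_{S_0}/\nu=\Phi(\varepsilon)-O_p(1)$. Using $\log x\ge1-1/x$, we obtain $g(S)\ge qHa^\nu/\nu-O_p(1)$. Finally, $Ha^\nu/\nu=\log p-O(\log\log n)$. ∎

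**Lemma 5.** *Let $0\le t<u\le s$ and $1\le N\le n/4$. Let the true columns $z_1,\dots,z_t$ have disjoint supports, covering at most $n/2$ rows. Suppose that $\mu$ lies in their span and equals $h\neq0$ on at least $uN$ rows of each support.*

*For large $n$, these columns can be completed to a design with $p$ columns by adding $u$ clusters of columns, so that the following hold in both the linear and the additive model.*

*(i) If $S\not\supseteq S_0$ and $S$ misses a cluster, then $\delta(S)\ge N\rho(h/2)$.*

*(ii) With probability tending to one, some model consisting of one column from each cluster has gain at least $u\log p-C\log\log n$.*

*Proof.* Inside the support of $z_l$, choose disjoint sets $I_{l1},\dots,I_{lu}$ of $N$ rows each, on which $\mu=h$. Partition the support of $\mu$ into $J_1,\dots,J_u$ with $I_{li}\subset J_i$ for all $l$.

Outside the supports of the true columns, place $u$ spike families on disjoint rows, and reserve a further set $I_0$ of $N$ rows. Cluster $i$ consists of the vectors
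$$
\mu\mathbf 1_{J_i}+\xi,\qquad \xi\text{ in the $i$th spike family}, \tag{8}
$$
where $\mu\mathbf 1_{J_i}$ agrees with $\mu$ on $J_i$ and vanishes elsewhere. Repeat a column of the first cluster until there are $p$ columns in all.

In the additive case, map each column into the spline interval by a nonconstant affine function. The space $V_S$ then still contains the original columns indexed by $S$.

Suppose that $S$ omits $z_l$ and misses cluster $i$. Each of its columns is constant on $I_{li}\cup I_0$, so each $v\in V_S$ takes a single value $v_0$ there. Therefore
$$
\rho(\mu-v)\ge N\{\rho(h-v_0)+\rho(v_0)\}\ge N\rho(h/2),
$$
which proves (i).

Adding one column from each cluster gives $\mu+\xi_1+\dots+\xi_u$. Lemma 4 now proves (ii). ∎

### A.2. Proof of Theorem 1

**Part (a).** The map $s\mapsto s^-$ is nondecreasing. Induction in (4) shows that $\Lambda_k$ is nondecreasing and that
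$$
\Lambda_k(s)-\Lambda_k(s_0)\ge
\begin{cases}s-s_0,& s\ge s_0,\\ s,& s>ks_0.\end{cases}
$$
The second line holds because $s>ks_0$ implies $s^-\ge s_0$. Write $s=|S|$.

*Case 1: $S\not\supseteq S_0$.* If $s\le ks_0$, the difference of penalties is $O(\log n)$, and Lemma 3(iii) shows that $S$ loses to $S_0$. If $s>ks_0$, then $s-s_0\ge s/(s_0+1)$, so
$$
\pi(S)-\pi(S_0)\ge s\{1+\zeta/(s_0+1)\}\log p.
$$
This exceeds $g(S)$ by Lemma 3(i), applied with a sufficiently small constant in place of $\zeta$.

*Case 2: $S\supsetneq S_0$.* The difference of penalties is at least $(s-s_0)(1+\zeta)\log p$. This exceeds $g(S)$ by Lemma 3(ii), applied in the same way.

**Part (b).** Let $0=t_0<t_1<\dots<t_L=s$, where $t_\ell=t_{\ell+1}^-$. Before a penalty is evaluated, all columns are rescaled to norm $\sqrt n$. This does not change any $V_S$.

We construct inductively $n\times t_\ell$ matrices $Z_\ell$ with three properties:

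- The columns have disjoint supports of bounded size.
- Before rescaling, each column has at least $H$ entries equal to $a$.
- The penalty of $Z_\ell$ is at least $\{\Lambda_k(t_\ell)-o(1)\}\log p$.

The empty matrix starts the induction. Given $Z_\ell$, take its columns as the true columns, and let $\mu$ be $\log n$ times their sum. Apply Lemma 5 with $u=t_{\ell+1}$, $N=1$ and $h=a\log n$.

Since $kt_\ell<u$, every model in Condition 1 misses a cluster. Since $\rho(h/2)/\log n\to\infty$, Condition 1 holds.

By $k$-consistency and Lemma 5(ii), with probability tending to one some model $S$ with one column from each cluster satisfies
$$
\pi(S)-\pi(S_0)>g(S)\ge t_{\ell+1}\log p-C\log\log n .
$$
The penalties are deterministic. So for large $n$ there is a nonrandom such $S$ whose penalty exceeds $\pi(S_0)$ by at least the right side. Let $Z_{\ell+1}=X_S$.

The first two properties follow from (8), and the third follows from (4). By locality, $Z_{\ell+1}$ keeps its penalty when it is placed in the next design. Finally, the columns of $Z_L$ are orthogonal because their supports are disjoint. ∎

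### A.3. Proof of Theorem 2

**Step 1: Model sizes.** Put $u_0=s$. Let $u_{\ell+1}$ be the largest even integer not exceeding $(u_\ell-2)/k$, and let $u_L$ be the last positive term. Since $u_\ell/k-4\le u_{\ell+1}\le u_\ell/k$,
$$
u_1+\dots+u_L=\frac s{k-1}-O(\log s), \tag{9}
$$
where the constant depends only on $k$.

**Step 2: The design.** For $1\le\ell\le L$, let $E_\ell$ be a coordinate subspace of $\mathbb R^n$ of dimension $u_{\ell-1}-1$. This dimension exceeds $ku_\ell$. These subspaces and all the spike families below occupy disjoint rows.

Level $\ell\in\{0,\dots,L\}$ has $u_\ell$ clusters. Cluster $i$ consists of the columns
$$
x^\ell_{ij}=A\,b^\ell_i+\xi^\ell_{ij}+n^{-1}\tau^\ell_{ij},\qquad 1\le j\le m^H .
$$
The number $A>0$ is chosen in Step 3. The other ingredients are as follows.

- For $\ell<L$, the vectors $b^\ell_1,\dots,b^\ell_{u_\ell}$ span $E_{\ell+1}$ and satisfy $\sum_i(-1)^ib^\ell_i=0$. Take the first $u_\ell-1$ to be the coordinate basis and solve for the last. Put $b_i^L=0$.
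- At level $0$, each cluster has its own spike family, and $\xi^0_{ij}$ is its $j$th vector. At level $\ell\ge1$, clusters $2i-1$ and $2i$ share a spike family, and $\xi^\ell_{2i-1,j}=\xi^\ell_{2i,j}$ is half of its $j$th vector.
- Put $\tau^0_{ij}=0$. For $\ell\ge1$, draw the $\tau^\ell_{ij}$ independently and uniformly from the ball in $E_\ell$ with radius $1/n$ and center $(-1)^iu_\ell^{-1}\sum_{i'}b^{\ell-1}_{i'}$.

There are at most $s^2m^H\le p/2$ columns so far. Repeat a level-$0$ column to reach $p$.

Let $\mathcal F_\ell$ consist of the models $\{x^\ell_{ij_i}:1\le i\le u_\ell\}$, with the restriction $j_{2i-1}=j_{2i}$ when $\ell\ge1$. For $S\in\mathcal F_\ell$ with $1\le\ell\le L$, define
$$
\mu(S)=nA\sum_i(-1)^ix^\ell_{ij_i}\in V_S .
$$
The vectors $b_i^\ell$ and the spikes cancel in this sum. Hence
$$
\mu(S)=A\bar\mu(S),\qquad \bar\mu(S)=\sum_i(-1)^i\tau^\ell_{ij_i}\in E_\ell .
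$$
Also put $\mathcal F_{L+1}=\{\emptyset\}$ and $\mu(\emptyset)=0$.

**Step 3: Every $\mu(S)$ is identifiable.** Let $S\in\mathcal F_\ell$ with $1\le\ell\le L$, and let $T\not\supseteq S$ have $|T|\le ku_\ell$. The projections of the columns of $T$ onto $E_\ell$ span a proper subspace $E_{\ell,T}$ of $E_\ell$.

Choose a column in $S\setminus T$. The subspace $E_{\ell,T}$ depends neither on $A$ nor on the vector $\tau$ of this column. That vector has a density on $E_\ell$ and enters $\bar\mu(S)$ with coefficient $\pm1$. Hence $\bar\mu(S)\notin E_{\ell,T}$ almost surely.

For each $n$ there are finitely many pairs $(S,T)$. Fix a realization of the $\tau$'s for which all the distances from $\bar\mu(S)$ to $E_{\ell,T}$ are at least some $\kappa_n>0$.

When the mean is $\mu(S)$, every $v\in V_T$ satisfies $\|\mu(S)-v\|\ge A\kappa_n$. Looking at the largest coordinate gives $\delta(T)\ge\rho(A\kappa_n/\sqrt n)$. Choose $A$ so that this is at least $n$. The design is now fixed, without reference to any penalty.

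**Step 4: Every $\mu(S)$ has strong competitors.** Let the true model be $S\in\mathcal F_\ell$, where $1\le\ell\le L+1$, with mean $\mu(S)$.

If $\ell\le L$, then $\bar\mu(S)$ is within $u_\ell/n$ of $\sum_ib_i^{\ell-1}$. The $b_i^{\ell-1}$ include the coordinate basis of $E_\ell$, so
$$
\mu(S)=A\sum_ic_ib_i^{\ell-1}\quad\text{with } c_i=1+O(1/n).
$$
For $\ell=L+1$ this identity holds with $c_i=1$.

Consequently, the span of any model in $\mathcal F_{\ell-1}$ contains
$$
\sum_ic_ix^{\ell-1}_{ij_i}=\mu(S)+\sum_i\xi^{\ell-1}_{ij_i}+e,
$$
where
$$
e=\sum_i(c_i-1)\xi^{\ell-1}_{ij_i}+n^{-1}\sum_ic_i\tau^{\ell-1}_{ij_i}.
$$
Here $\|e\|_1=O(n^{-1}\log n)$ uniformly, whatever the value of $A$.

Put $q_0=s$, and $q_\ell=u_\ell/2$ for $\ell\ge1$. As the model ranges over $\mathcal F_{\ell-1}$, the vector $\sum_i\xi^{\ell-1}_{ij_i}$ ranges over all sums of one vector from each of $q_{\ell-1}$ spike families. By Lemma 4, with probability tending to one,
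$$
\max_{T\in\mathcal F_{\ell-1}}g(T)\ge q_{\ell-1}\log p-C\log\log n . \tag{10}
$$

**Step 5: Summing over levels.** Given a $k$-consistent penalty, let $\pi_\ell=\max_{S\in\mathcal F_\ell}\pi(S)$. For $1\le\ell\le L+1$, take a maximizer $S$ as the true model, with mean $\mu(S)$. Step 3 verifies Condition 1, with $\delta\ge n$. Consistency and (10) then force
$$
\pi_{\ell-1}\ge\pi_\ell+\{q_{\ell-1}-o(1)\}\log p .
$$
Since $\pi_{L+1}=0$, summing gives
$$
\pi_0\ge\big\{s+\tfrac12(u_1+\dots+u_L)-o(1)\big\}\log p .
$$
The models in $\mathcal F_0$ have size $s$, so (9) completes the proof. ∎

### A.4. Proof of Theorem 3

**Part (a).** Strict supersets of $S_0$ lose to $S_0$ by Lemma 3(ii) with $\zeta<d/2$. Models that do not contain $S_0$ and have size at most $k^*s_0$ lose by Lemma 3(iii).

For $j=|S|>k^*s_0$, Lemma 3(i) and (6) give
$$
\mathrm{CL}(S)-\mathrm{CL}(S_0)\ge\frac d2(j-s_0)\log n-s_0\log p-\zeta j\log n . \tag{11}
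$$
The right side is at least
$$
\Big\{\frac d2(j-k^*s_0)-\zeta j-o(1)\Big\}\log n.
$$
Since $j\ge\lfloor k^*s_0\rfloor+1$, the ratio $(j-k^*s_0)/j$ is bounded below by a positive constant. For small $\zeta$ and large $n$, the bound is therefore positive for all such $j$.

**Part (b).** Let $p=\lceil n^\gamma e^{\sqrt{\log n}}\rceil$ and $N=\lfloor n/(4ss_0)\rfloor$. Take as true columns the indicators of $s_0$ disjoint sets of $sN$ rows each, and let $\mu$ be their sum.

Apply Lemma 5 with $u=s$ and $h=1$. Its first part gives the stated bound on $\delta(S)$. Its second part gives, with probability tending to one, a model $\tilde S$ of size $s$ with
$$
\mathrm{CL}(\tilde S)-\mathrm{CL}(S_0)\le\frac d2(s-s_0)\log n-s_0\log p+C\log\log n . \tag{12}
$$
Since $\frac d2(s-s_0)\le\gamma s_0$, the right side is at most $-s_0\sqrt{\log n}+C\log\log n$, which tends to $-\infty$. Thus $S_0$ is not a minimizer.

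It remains to locate the minimizers. With probability tending to one, three further classes of models are excluded:

- Strict supersets of $S_0$ lose to $S_0$, by Lemma 3(ii).
- Models of size $j>s$ lose to $\tilde S$. This follows by comparing (12) with (11), which is valid for all $1\le j\le K_n$, and taking $\zeta<d/\{4(s+1)\}$.
- Models of size at most $s$ that do not contain $S_0$ and miss a cluster lose to $S_0$, by Lemmas 5(i) and 3(iii).

Every minimizer therefore has size at most $s$ and meets all $s$ clusters. It consists of one column from each cluster, and so contains no true predictor. ∎
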